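# Robust Estimation of the $L_1$-Distance from Sublinear Samples in Linear Density-Difference Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the $L_1$-distance between two densities can be estimated from contaminated samples that are too small to estimate their difference. The difference is assumed to lie in a known $k$-dimensional linear model, and the densities are otherwise arbitrary. Each sample has $n$ independent observations, each of which is an outlier with unknown probability $\varepsilon$. For every such model, we construct an estimator with root mean squared error at most a universal constant times $\sqrt{k/(n\log k)}+\sqrt{\varepsilon(1+k/n)}$. For large $k$ and $n\ge k/\log k$, the first term is optimal in the worst case over models. At a fixed small accuracy and for small enough $\varepsilon$, the worst-case sample size lies between the orders $k/\log k+\varepsilon^3k$ and $k/\log k+\varepsilon k$. It is therefore $o(k)$ if and only if $\varepsilon\to0$. The estimator is not claimed to be computationally efficient.

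**Keywords:** density difference; $L_1$-distance; Bregman score; robustness; sublinear sample size

## 1. Introduction

The $L_1$-distance between two probability densities depends only on their difference. This suggests modeling the difference and leaving the densities unspecified [1,2]. Kanamori and Sugiyama [1] fit such a model by minimizing a Bregman score, and integrate the absolute value of the fit. They study the effect of outliers through influence functions, with the dimension of the model held fixed.

Two obstacles appear when the dimension, $k$, of a linear model is large. First, fitting the difference takes order $k$ observations in every such model (Theorem 4). Second, there is a model in which any fixed unbiased linear fit, including least squares, is spoiled by a contamination ratio of order $k^{-1/2}$ (Example 1). It is thus natural to ask whether the distance can still be estimated when there are fewer observations than parameters and some of them are outliers.

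In this paper, we show that it can. In every linear density-difference model, $O(k/\log k)$ observations give any fixed accuracy, even with a contamination ratio of order $1/\log k$. More generally, $o(k)$ observations suffice whenever the ratio tends to zero, however slowly. For some models, a fixed positive ratio forces a sample size linear in $k$.

The closest earlier results concern histograms. Valiant and Valiant [3] found the sample size $k/\log k$. Jiao, Han and Weissman [4] obtained the minimax error $\sqrt{k/(n\log n)}$ for $n\gtrsim k/\log k$ and $\log n\lesssim\log k$; see also [5]. Logarithmic gains for $L_1$-norms under Gaussian noise appear in [6–8], and expansions for non-smooth functionals under more general noise in [9]. Our bound extends the histogram rate to arbitrary basis functions, arbitrary nuisance densities and all sample sizes, and it allows outliers. Outliers raise a new difficulty here. After binning, a contaminated histogram is again a histogram, whereas contamination takes the data out of a general linear model. Minimum distance estimators [10] tolerate outliers, but they fit the whole difference. The cost of outliers in Gaussian mean testing was established in [11,12], and our lower bound under contamination adapts their argument.

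Several of our tools have known origins. We use the change of density of Lewis [13], which was recently applied to computing the distance between explicitly given distributions [14]. Our sequential choice of scores uses a log-determinant regularizer from online learning [15], in the spirit of the potential arguments of [16,17]. Regret minimization was used to reweight outliers in [18]. Our bias reduction draws on the trigonometric approximation of [6], the extrapolation of [19] and the complex-analytic viewpoint of [20].

Section 2 states the problem and the main bound. Section 3 selects Bregman scores from a pilot sample to control the outliers. Section 4 reduces the bias of the resulting distance estimator. Section 5 gives lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Estimation of $L_1$-Distance under Linear Models

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $|\cdot|$ is the Euclidean norm.

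### 2.1. Problem Setup and Main Bound

A *linear model*, $\mathcal M$, is a $k$-dimensional space of integrable functions on $\mathbb R^d$ with zero integral, where $k\ge2$ and $d$ is arbitrary.

**Assumption 1.** *The probability densities $p,q$ satisfy $p-q\in\mathcal M$. The observations are independent, with*
$$x_1,\dots,x_n\sim P=(1-\varepsilon)p+\varepsilon U,\qquad y_1,\dots,y_n\sim Q=(1-\varepsilon)q+\varepsilon V,$$
*where $U$ and $V$ are arbitrary probability distributions.*

Point masses $U,V$ give the contamination studied in [1]. The target is $d_1(p,q)=\int|p-q|\,dx$, and the minimax risk is
$$\mathcal R(\mathcal M,n,\varepsilon)=\inf_{\hat d}\ \sup_{p,q,U,V}\ \big(E(\hat d-d_1(p,q))^2\big)^{1/2}.$$

**Theorem 1.** *For every linear model and every $n$, there is an estimator $\hat d$, not depending on $\varepsilon$, such that under Assumption 1*
$$\big(E(\hat d-d_1(p,q))^2\big)^{1/2}\le C\left\{\sqrt{\frac{k}{n\log k}}+\sqrt{\varepsilon\Big(1+\frac kn\Big)}\right\}.\tag{1}$$

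No boundedness or smoothness is required of the model or of the densities. Section 4.2 completes the construction and the proof.

### 2.2. Normalization of the Model

By Lewis's theorem [13], there are a probability density $\nu$ and a function $b:\mathbb R^d\to\mathbb R^k$ such that
$$\mathcal M=\{f_\theta=(\theta^\top b)\,\nu\mid\theta\in\mathbb R^k\},\qquad\int bb^\top\nu\,dx=I,\qquad|b|^2=k\quad\nu\text{-a.e.}$$
We take a version with $|b|^2\le k$ everywhere, and write $p-q=f_{\theta^*}$. Define
$$\|\theta\|=\int|f_\theta|\,dx,\qquad Z=\Big\{\int g\,b\,\nu\,dx\ \Big|\ \sup|g|\le1\Big\}.$$
Then $\|\theta\|=\max_{a\in Z}a^\top\theta\le|\theta|$, so $|a|\le1$ on $Z$.

Fix a $1/2$-net $\theta_1,\dots,\theta_J$ of the unit sphere of $\|\cdot\|$. Put $g_j=\operatorname{sign}(\theta_j^\top b)$ and $a_j=\int g_jb\,\nu\,dx$. For every $\theta$ we have $\max_ja_j^\top\theta\ge\|\theta\|/2$. Comparing support functions gives
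$$Z\subset2\operatorname{conv}\{a_1,\dots,a_J\}.\tag{2}$$

## 3. Robustness through Data-Dependent Bregman Scores

### 3.1. Quadratic Scores

We call $\Psi:\mathbb R^d\to\mathbb R^k$ a *kernel* if $\int\Psi f_\theta\,dx=\theta$ for all $\theta$. Without outliers, the difference of the two sample means of a bounded kernel is unbiased for $\theta^*$. With outliers, a kernel fixed in advance can fail.

**Example 1** (Gaussian linear model). *Let $f_\theta(x)=\theta^\top x\,\phi(x)$, where $\phi$ is the standard normal density on $\mathbb R^k$. In this parametrization, $\int|f_\theta|\,dx=\sqrt{2/\pi}\,|\theta|$. Every kernel satisfies*
$$k=\int(\Psi(x)-\Psi(0))^\top x\,\phi(x)\,dx\le\sqrt k\,\sup_x|\Psi(x)-\Psi(0)|.$$
*Hence, point outliers can displace the fit by order $\varepsilon\sqrt k$ in $L_1$.*

We therefore work with a family of kernels. For a probability vector $\lambda\in\mathbb R^J$, let
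$$h_\lambda=\big(b/\sqrt k,\ \sqrt{\lambda_1}\,g_1,\dots,\sqrt{\lambda_J}\,g_J\big),\qquad B_\lambda=\int h_\lambda b^\top\nu\,dx,$$
where $h_\lambda$ is a column vector, and let
$$W_\lambda=B_\lambda^\top B_\lambda=\frac Ik+\sum_j\lambda_ja_ja_j^\top,\qquad\Psi_\lambda=W_\lambda^{-1}B_\lambda^\top h_\lambda.$$
Fitting a signed measure $f$ by the Bregman score with potential $|\int h_\lambda\,df|^2$ gives the parameter $\int\Psi_\lambda\,df$.

Since $\int h_\lambda f_\theta\,dx=B_\lambda\theta$, the function $\Psi_\lambda$ is a kernel. Since $B_\lambda W_\lambda^{-1}B_\lambda^\top$ is an orthogonal projection and $W_\lambda\succeq I/k$, we have, for all $x$,
$$\Psi_\lambda(x)^\top W_\lambda\Psi_\lambda(x)\le|h_\lambda(x)|^2\le2,\qquad|\Psi_\lambda(x)|^2\le2k.\tag{3}$$
Thus, $\lambda$ chooses the directions in which no observation can have a large influence.

### 3.2. Sequential Selection of Scores

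Let $w_1,\dots,w_N$ be an i.i.d. pilot sample from $\bar P=(P+Q)/2$. Start with $A_0=0$. For $i=1,\dots,N$, let $\lambda^{(i)}$ be the maximizer of least Euclidean norm of
$$\tfrac14\operatorname{tr}(W_\lambda A_{i-1})+\log\det(kW_\lambda),\tag{4}$$
and set
$$\Psi_i=\Psi_{\lambda^{(i)}},\qquad\psi_i=\Psi_i(w_i),\qquad A_i=A_{i-1}+\psi_i\psi_i^\top.$$
This rule puts weight on directions in which earlier observations were influential. The average $\Psi=N^{-1}\sum_i\Psi_i$ is a kernel with $|\Psi|^2\le2k$. Define
$$\bar\theta=\int\Psi\,d(P-Q),\qquad\kappa=\sup_{a\in Z}\int(a^\top\Psi)^2\,d\bar P.\tag{5}$$

**Theorem 2.** *Under Assumption 1, with expectations over the pilot sample,*
$$\big(E\|\bar\theta-\theta^*\|^2\big)^{1/2}\le13\sqrt{\varepsilon(1+k/N)},\qquad E\kappa\le12+\frac{16k}N+\frac{2k}{\sqrt N}.$$

Appendix A contains the proof. For small $\varepsilon$, the theorem makes the contamination bias small once $N\gg\varepsilon k$, although the pilot may be far too small to estimate $\theta^*$.

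## 4. Bias Reduction of the Distance Estimator

It remains to estimate $\|\bar\theta\|=\int|\bar\theta^\top b(x)|\,\nu(x)\,dx$. We estimate the integrand at each $x$ with small bias. The pointwise variance is large, but integration reduces it when $\kappa$ is small.

### 4.1. Estimation of an Absolute Value

Fix $L\ge1$ and $\tau>0$. For real $t$ and $\operatorname{Re}\zeta>0$, let
$$\omega_\zeta(t)=\frac{\mathrm it}{1-\mathrm it\zeta},\qquad K(\zeta)=\frac{6e^{L\zeta}}{L^3\zeta^4}.$$
For a finite list $z=(z_j)$ of real numbers, define
$$F(u)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=1}K(\zeta)\prod_j\big(1+\omega_\zeta(uz_j)\big)\,d\zeta,\qquad T(z)=\frac2\pi\int_0^{1/\tau}\frac{1-\operatorname{Re}F(u)}{u^2}\,du.$$
If the list is a Poisson process whose sum has mean $t$ and variance $v$, then $F(u)$ estimates $e^{\mathrm iut}$ with bias $O(u^2v/L)$, and $T(z)$ estimates $|t|$.

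Let $s\ge1$, and let $N_1,N_2$ be independent Poisson variables with mean $s$. Draw $x'_1,\dots,x'_{N_1}$ from $P$ and $y'_1,\dots,y'_{N_2}$ from $Q$. Let $(\xi_j)$ list the vectors $\Psi(x'_i)$ and $-\Psi(y'_i)$. With $\tau=\sqrt{k/(sL)}$, put
$$D=\int T\big((b(x)^\top\xi_j/s)_j\big)\,\nu(x)\,dx.$$

**Theorem 3.** *Let $P,Q$ be any probability distributions, and let $\Psi$ be a fixed measurable function with $|\Psi|^2\le2k$. With $\bar\theta$ and $\kappa$ as in (5),*
$$\big|ED-\|\bar\theta\|\big|\le26\sqrt{\frac k{sL}},\qquad\operatorname{Var}D\le Ce^{2L}\Big(\frac{\kappa\log^2(2kL)}s+\frac{kL}{s^2}\Big).$$

Appendix B contains the proof.

### 4.2. The Estimator and Proof of Theorem 1

We may assume $n\ge\max\{4,k/\log k\}$, since otherwise $\hat d=0$ satisfies (1). Let $N=\lfloor n/2\rfloor$. For $i\le N$, choose $w_i$ to be $x_i$ or $y_i$ by a fair coin, and compute $\Psi$ as in Section 3.2. From the remaining observations, compute $D$ with
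$$s=n/4,\qquad L=\max\{1,(\log k)/8\}.$$
Let $\hat d$ be $D$ truncated to $[0,2]$. If $N_1$ or $N_2$ exceeds $n/2$, set $\hat d=0$. This event has probability at most $2e^{-n/12}$, so it adds at most $C/n$ to the mean squared error.

Theorem 2 gives $E\kappa\le C\sqrt{k\log k}$, and $e^{2L}\le e^2k^{1/4}$. Applying Theorem 3 conditionally on the pilot yields
$$E(D-\|\bar\theta\|)^2\le\frac Cn\Big(\frac k{\log k}+k^{3/4}\log^{5/2}k+k^{1/4}\log^2k\Big)\le\frac{Ck}{n\log k}.$$
Finally, $\big|\|\bar\theta\|-d_1(p,q)\big|\le\|\bar\theta-\theta^*\|$, which Theorem 2 bounds. This proves (1). ∎

## 5. Lower Bounds

**Theorem 4.** *There is a universal $k_0$ such that the following hold for $k\ge k_0$ and $n\ge1$.*

*(a) In every linear model, with $\varepsilon=0$, every estimator $\hat f$ of the difference satisfies*
$$\sup_{p,q}E\int|\hat f-(p-q)|\,dx\ge c\min\{1,\sqrt{k/n}\}.$$

*(b) Some linear model satisfies $\mathcal R(\mathcal M,n,0)\ge c\min\{1,\sqrt{k/(n\log k)}\}$.*

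*(c) If $0<\varepsilon\le1/3$ and $n\le\varepsilon^3k/100$, the model of Example 1 satisfies $\mathcal R(\mathcal M,n,\varepsilon)\ge1/5$.*

Appendix C contains the proof. For $n\le k^2$, part (b) comes from [4]. Assumption 1 permits $U=p$ and $V=q$, so part (b) also applies for positive $\varepsilon$. Combining Theorems 1 and 4 gives the following.

**Corollary 1.** *Let $k\ge k_0$, and take suprema over all $k$-dimensional linear models.*

*(a) If $\varepsilon\le\min\{1,k/n\}/\log k$, then $\sup_{\mathcal M}\mathcal R(\mathcal M,n,\varepsilon)$ is within universal constant factors of $\min\{1,\sqrt{k/(n\log k)}\}$.*

*(b) There is a universal $c_0>0$ such that, for $0<\alpha\le c_0$ and $\varepsilon\le c_0\alpha^2$, the least $n$ with $\sup_{\mathcal M}\mathcal R(\mathcal M,n,\varepsilon)\le\alpha$ satisfies*
$$c\Big(\frac k{\log k}+\varepsilon^3k\Big)\le n\le\frac C{\alpha^2}\Big(\frac k{\log k}+\varepsilon k\Big).$$
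*For fixed $\alpha$ and $\varepsilon=\varepsilon_k$ in this range, this sample size is $o(k)$ if and only if $\varepsilon_k\to0$.*

Without outliers, no linear model is harder than the piecewise constant ones, up to constants. With outliers, this changes. Contamination moves the distance between binned distributions by at most $4\varepsilon$, so histograms keep the sample size $k/\log k$ under a small fixed ratio. The Gaussian linear model then needs order $k$ observations.

## 6. Conclusions

In every linear density-difference model, the $L_1$-distance can be estimated from $o(k)$ observations when the contamination ratio tends to zero. A pilot sample selects Bregman scores that limit the influence of outliers, and an extrapolation gains a factor $\log k$ in sample size.

The dependence on $\varepsilon$ is not fully determined. The exponents in Corollary 1(b) differ, and we do not claim that the term $\sqrt\varepsilon$ in (1) is sharp when $n\gg k$. Our construction also uses a net of exponential size, and finding an efficient version remains open.

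## A. Proof of Theorem 2

We first show that, for any points $w_1,\dots,w_N$,
$$\sup_{a\in Z}\sum_{i=1}^N(a^\top\psi_i)^2\le16k+12N.\tag{6}$$

Let $\Phi(A)$ be the maximum of (4) with $A$ in place of $A_{i-1}$. We have $0\le\log\det(kW_\lambda)\le\operatorname{tr}(kW_\lambda-I)\le k$. Hence $\Phi(0)\le k$, and $\Phi(A_N)\ge a_j^\top A_Na_j/4$ for every $j$.

Write $W_i=W_{\lambda^{(i)}}$, and let $W=W_\lambda$ be arbitrary. The matrices $W_\lambda$ form a convex set, so first-order optimality gives
$$\operatorname{tr}\big((W-W_i)(A_{i-1}/4+W_i^{-1})\big)\le0.$$
By (3), the matrix $Y=W_i^{-1}-\psi_i\psi_i^\top/4$ is positive definite, and $\det(W_iY)=1-\psi_i^\top W_i\psi_i/4\ge1/2$. Therefore,
$$\begin{aligned}
\tfrac14\operatorname{tr}(WA_i)+\log\det(kW)-\Phi(A_{i-1})
&\le k-\operatorname{tr}(WY)+\log\det(W_i^{-1}W)\\
&=\big[k-\operatorname{tr}(WY)+\log\det(WY)\big]-\log\det(W_iY)\\
&\le\log2.
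\end{aligned}$$
The bracket is non-positive because $\log t\le t-1$ for each eigenvalue $t$ of $WY$. Thus $\Phi(A_N)\le k+N\log2$, and $a_j^\top A_Na_j\le4k+3N$. Convexity and (2) give (6).

Since $\varepsilon U\le2\bar P$ and $\varepsilon V\le2\bar P$, we can write $\varepsilon(U-V)=\eta\bar P$ with $|\eta|\le2$ and $\int|\eta|\,d\bar P\le2\varepsilon$. In particular, $\int\eta^2d\bar P\le4\varepsilon$. Because $\Psi$ is a kernel,
$$\bar\theta-\theta^*=-\varepsilon\theta^*+\frac1N\sum_i\eta(w_i)\psi_i+\frac1N\sum_i\Big(\int\eta\Psi_i\,d\bar P-\eta(w_i)\psi_i\Big).$$
The first term has norm at most $2\varepsilon$. By (6) and the Cauchy–Schwarz inequality, the second has mean squared norm at most $4\varepsilon(12+16k/N)$. The third is an average of martingale differences, since $\Psi_i$ depends only on $w_1,\dots,w_{i-1}$. Its mean squared Euclidean norm is at most $8\varepsilon k/N$, and $\|\cdot\|\le|\cdot|$. Minkowski's inequality gives the first claim.

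By Jensen's inequality, (6) and $|a|\le1$,
$$\kappa\le12+\frac{16k}N+\Big\|\frac1N\sum_i\Big(\int\Psi_i\Psi_i^\top d\bar P-\psi_i\psi_i^\top\Big)\Big\|_{\mathrm F},$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The summands are martingale differences with second moments at most $(2k)^2$. This gives the second claim. ∎

## B. Proof of Theorem 3

*Elementary bounds.* Let $\zeta=\sigma+\mathrm iy$ with $\sigma>0$. Then
$$\operatorname{Re}\omega_\zeta(t)=-\frac{\sigma t^2}{|1-\mathrm it\zeta|^2},\qquad|1+\omega_\zeta(t)|^2=\frac{(1+ty)^2+t^2(\sigma-1)^2}{(1+ty)^2+t^2\sigma^2}.$$
Also, $|1-\mathrm it\zeta|=|\zeta|\,|\zeta^{-1}-\mathrm it|\ge\sigma/|\zeta|$. It follows that
$$\operatorname{Re}\omega_\zeta(t)\le0,\qquad|\omega_\zeta(t)-\mathrm it|\le\frac{t^2|\zeta|^2}\sigma,\qquad|1+\omega_\zeta(t)|\le1\ \text{ if }\sigma=1.\tag{7}$$
Laplace inversion gives $(2\pi\mathrm i)^{-1}\int K\,d\zeta=1$ on every line $\operatorname{Re}\zeta=\sigma$. On the same line,
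$$\frac1{2\pi}\int|\zeta|^2|K(\zeta)|\,dy=\frac{3e^{L\sigma}}{L^3\sigma}.\tag{8}$$

For a list $z$, put $\hat t=\sum z_j$ and $\hat v=\sum z_j^2$. When $\sigma=1$, (7) gives $|1+\omega_\zeta(t)-e^{\mathrm it}|\le\frac32t^2|\zeta|^2$. Comparing products whose factors have modulus at most one, and using (8), we obtain
$$|F(u)-e^{\mathrm iu\hat t}|\le3e^L\min\{2,\tfrac32u^2\hat v\}.\tag{9}$$
Thus $T$ is well defined, and $|T(z)|\le|\hat t|+3e^L\hat v/\tau$. These bounds justify the exchanges of integrals below and show that $ED^2<\infty$.

*Bias.* Fix $x$. The numbers $z_j=b(x)^\top\xi_j/s$ form a Poisson process whose intensity, $\Lambda_x$, is finite and has bounded support. Put
$$t=\int z\,d\Lambda_x=b(x)^\top\bar\theta,\qquad v(x)=\int z^2\,d\Lambda_x.$$
The generating functional of the process gives
$$H(u,\zeta):=E\prod_j(1+\omega_\zeta(uz_j))=\exp\int\omega_\zeta(uz)\,d\Lambda_x(z).$$
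This function is analytic on $\operatorname{Re}\zeta>0$. By (7),
$$|H(u,\zeta)|\le1,\qquad|H(u,\zeta)-e^{\mathrm iut}|\le u^2v(x)|\zeta|^2/\sigma.$$
We may therefore move the contour in $EF(u)$ from $\sigma=1$ to $\sigma=1/L$. Then (8) yields
$$|EF(u)-e^{\mathrm iut}|\le3e\,u^2v(x)/L.$$
Since $|t|=\frac2\pi\int_0^\infty(1-\cos ut)u^{-2}du$, it follows that
$$\big|ET-|t|\big|\le\frac{6v(x)}{L\tau}+2\tau.$$
Orthonormality of $b$ gives $\int v\,\nu\,dx=s^{-1}\int|\Psi|^2d(P+Q)\le4k/s$. Integrating over $x$ bounds the bias by $26\tau$.

*Variance.* Append a number $z'$ to a list $z$. By (7) and (8), $F(u)$ changes by $\mathrm iuz'F(u)$, up to an error of at most $3e^Lu^2z'^2$. Hence,
$$|T(z,z')-T(z)-z'\Gamma(z)|\le\frac{2e^Lz'^2}\tau,\qquad\Gamma(z)=\frac2\pi\int_0^{1/\tau}\frac{\operatorname{Im}F(u)}u\,du.\tag{10}$$
The sine integral is bounded by $2$, and $\min\{2,r\}\le3r/(1+r)$ for $r\ge0$. So (9) implies
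$$|\Gamma(z)|\le2+3e^L\log\big(1+\tfrac32\hat v/\tau^2\big).$$
Let $\Gamma_*$ be the supremum of $|\Gamma|$ over the lists attached to all $x$. Since $z_j^2\le2k^2/s^2$, we have $\hat v/\tau^2\le2kL(N_1+N_2)/s$. As $E(N_1+N_2)=2s$, this gives
$$E\Gamma_*^2\le Ce^{2L}\log^2(2kL).$$

Let $\Delta_\xi D$ be the change in $D$ when a vector $\xi$ with $|\xi|^2\le2k$ is added. Integrating (10) gives
$$|\Delta_\xi D|\le\frac{\Gamma_*|a^\top\xi|}s+\frac{4e^Lk}{s^2\tau},$$
where $a\in Z$ satisfies $\Gamma_*a=\int\Gamma b\,\nu\,dx$ and does not depend on $\xi$.

For a square-integrable function of a Poisson process with intensity $\Lambda$, the Poincaré inequality [21, Theorem 18.7] states that $\operatorname{Var}D\le E\int(\Delta_\xi D)^2d\Lambda(\xi)$. Here $\Lambda$ has mass $2s$, and $\int(a^\top\xi)^2d\Lambda\le2s\kappa$ for every $a\in Z$. Consequently,
$$\operatorname{Var}D\le\frac{4\kappa E\Gamma_*^2}s+\frac{64e^{2L}kL}{s^2}.\qquad∎$$

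## C. Proof of Theorem 4

*Part (a).* Let $\delta^2=\min\{1,k/n\}/100$ and $\theta\sim N(0,\delta^2I/k)$. For a fixed integrable $g$, the map $\theta\mapsto\int|f_\theta-g|\,dx$ is $1$-Lipschitz. By symmetry, its mean is at least $E\|\theta\|=\delta\sqrt{2/\pi}$. By Gaussian concentration, it is at most $\delta/4$ with probability at most $e^{-k/7}$. Now condition the prior on $|\theta|^2\le2\delta^2$, an event of probability at least $1/2$. The bound becomes $2e^{-k/7}$.

Take
$$p=(1-\|\theta\|/2)\nu+(f_\theta)_+,\qquad q=(1-\|\theta\|/2)\nu+(f_\theta)_-.$$
These are densities with difference $f_\theta$, and their $\chi^2$-divergences from $\nu$ sum to at most $|\theta|^2$. The mutual information between $\theta$ and the data is thus at most $2n\delta^2\le k/50$. Fano's inequality gives
$$\Pr\Big(\int|\hat f-f_\theta|\,dx\le\frac\delta4\Big)\le\frac{k/50+\log2}{k/7-\log2}\le\frac12$$
for large $k$, which proves (a).

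*Part (b).* Theorem 3 of [4] concerns $S$ symbols and a Poisson sample of mean size $n'$, with $n'\gtrsim S/\log S$ and $\log n'\lesssim\log S$. It states that the minimax mean squared error is $\gtrsim S/(n'\log n')$ for a suitable known second distribution.

For $k/\log k\le n\le k^2$, apply it to histograms with $S=k+1$ cells and $n'=2n$. Passing to a fixed sample size $n$ costs at most $4\Pr(\mathrm{Poisson}(2n)<n)\le4e^{-n/4}$, which is negligible. Smaller $n$ follow by monotonicity.

For $n>k^2$, split $[0,1]$ into $k$ equal cells. Let $f_\theta$ equal $\theta_j$ and $-\theta_j$ on the two halves of cell $j$. Take $q=1$ and $p=1+f_\theta$, so that $d_1=k^{-1}\sum|\theta_j|$.

For each even $r\ge2$, there are two distributions on $[-1,1]$ whose first $r$ moments agree and whose mean absolute values differ by at least $c/r$ [6,7]. Choose $r\in[4\log k,4\log k+2]$, and put $\delta^2=kr/(e^2n)\le1$. Define two priors by drawing the $\theta_j/\delta$ independently from one or the other distribution.

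The cell counts $n_j$ have a law that does not depend on $\theta$. Given $n_j$, the signs $\sigma_i$ indicating the halves have density $\prod_i(1+\theta_j\sigma_i)$ relative to the uniform law. By Parseval's identity, the squared total variation between the two mixtures in cell $j$ is at most $\sum_{l>r}\binom{n_j}l\delta^{2l}$. Its expectation is at most
$$\sum_{l>r}\Big(\frac{en\delta^2}{kl}\Big)^l\le e^{-r}.$$
The two laws of the data are therefore within total variation $ke^{-r/2}\le1/k$.

The prior means of $d_1$ differ by at least $c\delta/r$, while its standard deviations are at most $\delta/\sqrt k$. By Chebyshev's inequality, any estimator errs by a quarter of this gap with probability at least $1/3$ under one of the priors, for large $k$. Since $\delta/r\ge c\sqrt{k/(n\log k)}$, part (b) follows.

*Part (c).* The null hypothesis is $p=q=U=V=\phi$. For the alternative, draw $v$ uniformly from $\{\pm k^{-1/2}\}^k$. Put $t=(1-\varepsilon)/(2\varepsilon)\ge1$, and define
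$$\ell_0(z)=1+z_+-(2\pi)^{-1/2},\qquad\ell_1(z)=e^{-tz-t^2/2}.$$
Let $p$ and $U$ have densities $\ell_0(v^\top x)\phi(x)$ and $\ell_1(v^\top x)\phi(x)$. Let $q$ and $V$ be their reflections through the origin. Then $p-q=v^\top x\,\phi(x)$ and $d_1=\sqrt{2/\pi}$. After reflecting the second sample, we have $2n$ i.i.d. observations.

Let $u_j$ be the normalized Hermite coefficients of $\ell_0$. Then $u_1=1/2$ and $\sum_{j\ge1}u_j^2\le1/2$. The coefficients of $(1-\varepsilon)\ell_0+\varepsilon\ell_1$ are
$$\beta_j=(1-\varepsilon)u_j+\varepsilon(-t)^j/\sqrt{j!},$$
and the choice of $t$ makes $\beta_1=0$.

Condition the alternative on having at most $20\varepsilon n$ outliers, an event of probability at least $0.9$. To compute the second moment of its likelihood ratio, take independent copies $v,v'$ with outlier indicators $o_i,o_i'$, and put $\rho=v^\top v'$. We must average the non-negative product
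$$\prod_{i=1}^{2n}\int\ell_{o_i}(v^\top x)\,\ell_{o_i'}(v'^\top x)\,\phi(x)\,dx.$$

If $t^2|\rho|\le1$, remove the conditioning at the cost of a factor $0.9^{-2}$. The average over the indicators becomes $(1+\sum_{j\ge2}\beta_j^2\rho^j)^{2n}$, and
$$\sum_{j\ge2}\beta_j^2|\rho|^j\le(1+2\varepsilon^2t^4)\rho^2\le2\rho^2/\varepsilon^3.$$

If $t^2|\rho|>1$, a factor with no outlier is at most $1+|\rho|/2$. A factor with one outlier is at most $1+t|\rho|$, because $\ell_0$ is $1$-Lipschitz. A factor with two equals $e^{t^2\rho}$. At most $40\varepsilon n$ factors involve an outlier. Using $|\rho|\le t^2\rho^2$, the product is at most
$$\exp\{n|\rho|(1+40\varepsilon t^2)\}\le\exp(4n\rho^2/\varepsilon^3).$$

Since $\rho$ is an average of $k$ independent signs, the second moment is at most
$$0.9^{-2}E\exp(4n\rho^2/\varepsilon^3)\le0.9^{-2}\big(1-8n/(\varepsilon^3k)\big)^{-1/2}<1.3.$$
The total variation between the null and the unconditioned alternative is thus at most $\frac12\sqrt{0.3}+0.1<0.4$. The two-point bound gives risk at least $\frac12\sqrt{2/\pi}\cdot0.6>1/5$. ∎
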